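# Sample Size Thresholds for Efficient Estimation in Discrete Undirected Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence restrictions lower the semiparametric efficiency bound of a target parameter. The bound does not say how many observations are needed before any estimator can benefit from them.

We answer this question for expectations in every undirected graphical model, and every hierarchical log-linear model, on a fixed set of discrete variables with arbitrarily many states. We work at distributions within a constant factor of uniform. The sample mean conditioned on the clique tables is unbiased, and it attains the bound once the sample size is large compared with an explicit threshold. Far below the threshold, there are bounded targets for which no estimator attains the bound uniformly over a contamination neighborhood. Away from finitely many thresholds, the local minimax variance of each bounded target is the efficiency bound of an explicit model obtained by merging cliques. The same estimator attains this value.

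With $k$ states per variable, the threshold is polynomially smaller than the number of parameters. For the four-cycle it is $k^{4/3}$. That model has about $4k^2$ parameters, and either of its two independences alone gives no local minimax gain when $n\ll k^2$.

## 1 Introduction

Semiparametric theory measures the value of a modeling assumption through the tangent space. Removing from an influence function its component in the orthocomplement of that space gives the smallest variance available to regular estimators (van der Vaart, 1998; Tsiatis, 2006).

Phung and Shpitser (2026) study this orthocomplement for Markov models, which are defined by conditional independences (CIs). They express it as a sum with one term per CI, and improve an estimator by projecting out one term at a time. They note that the resulting estimators involve nested expectations and need mutually compatible nuisance models. Chang et al. (2026) study the limit of such projections. Nabi et al. (2026) and Wei (2026) consider nested Markov models.

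These calculations leave open when the promised gain can be realized. Robins and Ritov (1997) showed that efficiency bounds can mislead when nuisance parameters are complex. General efficiency results in growing dimension assume more observations than parameters (Haberman, 1977; Portnoy, 1988; Koltchinskii, 2022).

In this paper, we determine the required sample size for expectations in all discrete undirected Markov models, at distributions within a constant factor of uniform. Theorem 1 is a finite sample efficiency bound for the minimum variance unbiased estimator, which needs no nuisance model. Efficiency of such estimators in fixed dimension is due to Portnoy (1977). Theorem 2 gives the exact local minimax variance of bounded targets over contamination neighborhoods, away from finitely many thresholds. Its lower bound applies to all estimators. We also obtain an efficient estimator for continuous variables under a Hölder condition.

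The closest earlier results concern reconstruction. Bresler et al. (2025) find when a random hypergraph can be recovered from its graph projection. Wang and Hu (2026) show that the matching of several shuffled views of a data set is governed by the clustering of Chan et al. (2016), which builds on Narayanan (1991). Our thresholds come from the same clustering, applied to the cliques. Reconstruction thresholds do not settle efficiency, because a sample can be unrecoverable while a particular sum over it is still determined.

## 2 Preliminaries

### 2.1 Markov Models

Let $V$ be a finite set of variables, where $v$ has $k_v\ge2$ states. Put $k_S=\prod_{v\in S}k_v$, and let $\mu$ be the uniform distribution on the joint state space. A distribution $q$ is *$b$-bounded* if $b\mu\le q\le\mu/b$.

Let $\mathcal C$ be a list of $c$ nonempty sets with union $V$. We call its members cliques. Define
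$$
\mathcal L(\mathcal C)=\Big\{\sum_{C\in\mathcal C}t_C(x_C)\Big\},\qquad
\mathscr P(\mathcal C)=\{p>0:\ \log p\in\mathcal L(\mathcal C)\},
$$
where the functions $t_C$ are arbitrary and $p$ ranges over probability mass functions. This is the hierarchical log-linear model generated by $\mathcal C$. If $\mathcal C$ lists the maximal cliques of an undirected graph, it is the set of positive distributions that are Markov relative to that graph (Lauritzen, 1996).

### 2.2 Semi-parametric Inference

We observe independent $X^1,\dots,X^n$ from $p\in\mathscr P(\mathcal C)$ and estimate $\psi(p)=\mathbb E_pf$. Write $S_nf=\sum_if(X^i)$.

The tangent space $\mathcal T$ consists of the mean-zero elements of $\mathcal L(\mathcal C)$. Its orthocomplement among mean-zero functions is $\mathcal T^\perp$. The efficient influence function $\varphi$ is the projection of $f-\psi(p)$ onto $\mathcal T$. Let $d_p(f)$ be the $L^2(p)$ distance from $f$ to $\mathcal L(\mathcal C)$. The efficiency bound is
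$$
\sigma_p^2(\mathcal C)=\mathbb E_p\varphi^2=\operatorname{Var}_pf-d_p(f)^2 .
$$

Let $e(x)$ be the array which has, for each clique $C$, a one in cell $x_C$ and zeros elsewhere. The *clique tables* are $M_n=\sum_ie(X^i)$. Under every $p\in\mathscr P(\mathcal C)$, the sample given $M_n$ is uniform over all ordered samples with those tables. Hence
$$
\hat\psi_n=\hat\psi_n(f)=\tfrac1n\,\mathbb E[S_nf\mid M_n]
$$
does not depend on $p$, and it is unbiased on the whole model.

To compare all estimators near a distribution $p_0$, we use the contamination neighborhood and its minimax risk:
$$
\mathscr N_\delta=\{p\in\mathscr P(\mathcal C):p\ge(1-\delta)p_0\},\qquad
R_n(\delta)=\inf_T\sup_{p\in\mathscr N_\delta}n\,\mathbb E_p\{T-\psi(p)\}^2 .
$$
Here $0<\delta<1$, and the estimator $T$ may depend on $p_0$. Every member of $\mathscr N_\delta$ is within total variation distance $\delta$ of $p_0$, but it need not be $b$-bounded.

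## 3 The Threshold of a Single Independence Model

### 3.1 A Worked Example

Consider the model $A\perp\!\!\!\perp B\mid Z$, with cliques $AZ$ and $BZ$. If $n_z$ observations have $Z=z$, then
$$
\hat\psi_n=\frac1n\sum_{z:\,n_z>0}\frac1{n_z}\sum_{i,j:\,Z^i=Z^j=z}f(A^i,B^j,z).
$$
Write $f=\psi+\varphi+g$ with $g\in\mathcal T^\perp$. Given the values of $Z$, the terms $g(A^i,B^j,z)$ have mean zero and are uncorrelated. Therefore
$$
n\operatorname{Var}_p\hat\psi_n=\sigma_p^2(\mathcal C)+\frac1n\sum_z\Pr(n_z>0)\,\mathbb E[g^2\mid Z=z].
$$
For uniform $Z$, the last term is about $(k_Z/n)\,\mathbb Eg^2$ if $n\gg k_Z$, and about $\mathbb Eg^2$ if $n\ll k_Z$. The independence helps once values of $Z$ repeat.

### 3.2 Methodological Obstacles for General Graphs

This calculation uses a closed form that is unavailable for general graphs. A further difficulty is that, at the relevant sample sizes, almost all cells of the largest tables can be empty. Observations then rarely agree on a conditioning set, and the clique factors cannot be estimated cell by cell. We will instead bound the entropy of the tables.

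## 4 The Thresholds of an Undirected Markov Model

### 4.1 A Worked Example: the Undirected Square

Take $\mathcal C=(12,23,34,41)$, with $k$ states per variable. The constraints are $X_1\perp\!\!\!\perp X_3\mid X_2,X_4$ and $X_2\perp\!\!\!\perp X_4\mid X_1,X_3$. In the calculation above, each needs $n\gg k^2$.

A heuristic count suggests that together they need far fewer observations. Call a point $x$ *spurious* if its four pairs $x_{12},x_{23},x_{34},x_{41}$ occur in four different observations. For $n\ll k^2$, there are about $k^4(n/k^2)^4$ spurious points. They outnumber the observations when $n\gg k^{4/3}$.

The theorems below confirm this threshold at $b$-bounded distributions, for bounded targets. If $n\ll k^{4/3}$, no estimator improves on the sample mean in local minimax risk. If $k^{4/3}\ll n\ll k^2$, that remains true in the model defined by either CI alone, while the two CIs together give the full efficiency gain. So the part of $\mathcal T^\perp$ that can be used at a given sample size is not the sum of the usable parts for the separate constraints.

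### 4.2 Main Results

For a nonempty list $\mathcal A$ of sets, with union $\cup\mathcal A$, define
$$
\operatorname{ex}(\mathcal A)=\frac{\prod_{C\in\mathcal A}k_C}{k_{\cup\mathcal A}},\qquad
\tau(\mathcal C)=\max_{\mathcal A\subseteq\mathcal C,\ |\mathcal A|\ge2}\operatorname{ex}(\mathcal A)^{1/(|\mathcal A|-1)} .
$$
Set $\tau(\mathcal C)=1$ if $c=1$. Note that $\operatorname{ex}(\mathcal A)\ge1$, and that enlarging members of $\mathcal A$ cannot decrease it. Throughout, $K$ denotes constants depending only on $|V|$ and $c$.

**Theorem 1.** *For every $b$-bounded $p\in\mathscr P(\mathcal C)$, every $f$ and every $n$,*
$$
n\operatorname{Var}_p\hat\psi_n-\sigma_p^2(\mathcal C)
=n\,\mathbb E_p\Big(\hat\psi_n-\psi(p)-\tfrac1nS_n\varphi\Big)^2
\le\frac{K}{b^3}\,\frac{\tau(\mathcal C)}n\,\operatorname{Var}_pf .
$$

*Proof sketch.* Under $\mu$ and above the threshold, an entropy inequality shows that the tables cannot distinguish a true observation from a spurious one. It follows that conditioning on the tables removes a fixed fraction of the variance of every element of $\mathcal T^\perp$. This transfers to $b$-bounded distributions by monotonicity. Averaging over subsamples then raises the fraction to $1-O(\tau/n)$. The full proof is in Appendix B.1. ∎

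Section 3.1 shows that the order $\tau/n$ cannot be improved in general.

To describe smaller samples, put $\mathcal C_0=\mathcal C$ and $\tau_j=\tau(\mathcal C_j)$. Choose a sublist $\mathcal A_j\subseteq\mathcal C_j$ attaining $\tau_j$, and replace its members by their union to obtain $\mathcal C_{j+1}$. Once the list is $(V)$, keep it unchanged. The models $\mathscr P(\mathcal C_j)$ increase to the saturated model, and Lemma 9 shows that $\tau_0\ge\tau_1\ge\cdots$. Put $\tau_{-1}=\infty$.

**Theorem 2.** *Fix $V,\mathcal C,b,\delta$ and $j\ge0$. Let the state spaces, a $b$-bounded $p_0\in\mathscr P(\mathcal C)$, and a function $f$ with $|f|\le1$ depend arbitrarily on $n$.*

*(a) If $n/\tau_{j-1}\to0$, then $R_n(\delta)\ge\sigma_{p_0}^2(\mathcal C_j)-o(1)$.*

*(b) For every $n$, the estimator based on the original list $\mathcal C$ satisfies*
$$
R_n(\delta)\le\sup_{p\in\mathscr N_\delta}n\operatorname{Var}_p\hat\psi_n\le\sigma_{p_0}^2(\mathcal C_j)+4\delta+Kb^{-3}\tau_j/n .
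$$

*In particular, if $\tau_j\ll n\ll\tau_{j-1}$, then $R_n(\delta)-\sigma_{p_0}^2(\mathcal C_j)$ vanishes as $n\to\infty$ and then $\delta\to0$.*

*Proof sketch.* Part (b) follows from the proof of Theorem 1 applied to $\mathcal C_j$. For (a), we add sparse random spikes to the clique factors. Their heights are chosen so that they carry appreciable mass only when all cliques of a merged group contribute together. Members of $\mathscr P(\mathcal C)$ then imitate any bounded score of $\mathscr P(\mathcal C_j)$. The spikes are too numerous to locate, so an estimator must respond to the imitation as it would to that score. The full proof is in Appendix B.2. ∎

**Corollary 3.** *In the setting of Theorem 2, suppose $c\ge2$ and no clique contains another. If $n/\tau(\mathcal C)\to\infty$, then $|R_n(\delta)-\sigma_{p_0}^2(\mathcal C)|\le4\delta+o(1)$ for all targets with $|f|\le1$. If $n/\tau(\mathcal C)\to0$, there are such targets for which, for every $\delta$,*
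$$
R_n(\delta)\ge\sigma_{p_0}^2(\mathcal C)+b(2/3)^{|V|}-o(1).
$$

## 5 Applications

### 5.1 Thresholds of Common Graphs

Let $\mathcal C$ list the maximal cliques of an incomplete graph, with $k$ states per variable. Then $\tau(\mathcal C)=k^\rho$, where
$$
\rho=\max_{\mathcal A\subseteq\mathcal C,\ |\mathcal A|\ge2}\frac{\sum_{C\in\mathcal A}|C|-|\cup\mathcal A|}{|\mathcal A|-1}.
$$
In any ordering of $\mathcal A$, the numerator is the sum of the overlaps of each clique with the union of its predecessors. This gives the following values.

- **All graphs.** If the largest clique has size $\omega$, the first overlap is at most $\omega-1$ and the others are at most $\omega$. So $\rho\le\omega-1/(c-1)$, while the number of parameters has order $k^\omega$.
- **Chordal graphs.** A running intersection ordering shows that $\rho$ is the size of the largest separator in a junction tree.
- **Connected triangle-free graphs.** Here $\rho=2-1/m_2$, where $m_2$ is the maximum of $(e_H-1)/(v_H-2)$ over subgraphs with $e_H\ge2$ edges and $v_H$ vertices. This is the 2-density of random Ramsey theory (Rödl and Ruciński, 1995). A cycle of length $\ell\ge4$ has $\rho=\ell/(\ell-1)$.

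### 5.2 The Conditional Mean

In the square, consider $\theta=\mathbb E[X_3\mid X_1=a]$, the running example of Phung and Shpitser (2026). Its influence function in the saturated model is $h=\mathbb I(x_1=a)(x_3-\theta)/p(a)$. Estimate $\theta$ by
$$
\hat\theta=\hat\psi_n\big(x_3\mathbb I(x_1=a)\big)/\hat p(a),
$$
where $\hat p(a)$ is the sample proportion. Then $\hat\theta-\theta=\hat\psi_n(h)\,p(a)/\hat p(a)$. If $p$ is $b$-bounded and $n\gg k^{4/3}$, the ratio $p(a)/\hat p(a)$ tends to one in probability. Theorem 1 gives
$$
\hat\theta-\theta=\tfrac1nS_n\Pi(h\mid\mathcal T)+o_P(\|h\|/\sqrt n),
$$
where the projection $\Pi(h\mid\mathcal T)$ is the efficient influence function.

### 5.3 Continuous Variables

Now let the variables take values in $[0,1]$. Divide each axis into $k$ equal intervals, and let $f_k$ be the Lebesgue average of $f$ on each cell. Compute $\hat\psi_n(f_k)$ from the binned data.

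**Theorem 4.** *Suppose the density is $p=\prod_C\phi_C(x_C)$, over the maximal cliques of an incomplete graph. Suppose each factor is positive and $\beta$-Hölder on its closed cube, with $\rho/4<\beta\le1$. Let $f\in L^2(p)$, and choose $k$ so that $k^\rho\ll n\ll k^{4\beta}$. Then*
$$
\tfrac1nS_n(f-f_k)+\hat\psi_n(f_k)
$$
*is asymptotically linear with the efficient influence function. It is therefore regular and efficient.*

For the square, this requires $\beta>1/3$. Estimating its bivariate factors faster than the customary rate $n^{-1/4}$ would require $\beta>1$. We do not claim that our smoothness condition is minimal.

## 6 Conclusion

For discrete undirected Markov models at $b$-bounded distributions, we found the sample size at which the efficiency bound becomes attainable. Below that size and away from further thresholds, the local minimax variance of a bounded target is the bound of a model with merged cliques. One unbiased estimator attains all of these values without tuning.

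We have not given a polynomial time algorithm for $\hat\psi_n$. Our lower bound uses distributions with tall spikes of small total mass, so the threshold may be smaller if every competing distribution must also be $b$-bounded. The risk when $n$ has the same order as a threshold remains open, as do the thresholds for chain graphs and mixed graphs.

---

# Supplementary Material

## A Additional Details about Orthogonal Decompositions and Conditioning

**Orthogonal decompositions.** Under a product measure, a function is an orthogonal sum of components indexed by sets of coordinates (Hoeffding, 1948). Each component depends only on its coordinates and has mean zero in each of them. We use this in two ways.

First, under $\mu$ we write $f=\sum_{W\subseteq V}f_W$, with $f_W$ in a subspace $H_W$. Call $W$ *excluded* if it lies in no clique. Then $d_\mu(f)^2$ is the sum of $\|f_W\|_\mu^2$ over excluded $W$. Let $\chi_v$ take each of the values $\pm1$ on $\lfloor k_v/2\rfloor$ states, and the value $0$ on any remaining state. Then
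$$
\chi_W=\prod_{v\in W}\chi_v\in H_W,\qquad(2/3)^{|W|}\le\|\chi_W\|_\mu^2\le1 .
$$

Second, let $F$ be a symmetric function of $m$ i.i.d. observations, and let $v_i$ be the total variance of its components of order $i$. Average $F$ over all $m$-subsets of $n$ observations. The order $i$ part of this average has variance
$$
\binom mi\binom ni^{-1}v_i\le(m/n)^iv_i .\tag{1}
$$

**The variance removed by conditioning.** For any positive distribution $q$, in the model or not, put
$$
G_n^q(f)=\mathbb E_q\operatorname{Var}_q(S_nf\mid M_n).
$$
This quadratic form is unchanged when an element of $\mathcal L(\mathcal C)$ is added to $f$. For $p$ in the model,
$$
n\operatorname{Var}_p\hat\psi_n=\operatorname{Var}_pf-G_n^p(f)/n .\tag{2}
$$

**Lemma 5.** *$G_n^q(f)$ is nondecreasing in $n$. If $q\ge\lambda q'$, then $G_n^q(f)\ge\mathbb E\,G_N^{q'}(f)$, where $N\sim\operatorname{Bin}(n,\lambda)$.*

*Proof.* Additional conditioning cannot increase an expected conditional variance. For the first claim, condition on the last observation. For the second, write $q=\lambda q'+(1-\lambda)q''$. Condition on which component generated each observation, and on the observations from $q''$. ∎

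The next lemma uses the contraction (1), as does the maximal correlation inequality of Dembo et al. (2001).

**Lemma 6.** *Suppose $\gamma>0$ and $G_m^q(f)\ge\gamma m\,d_q(f)^2$ for all $f$. Then $G_n^q(f)\ge(n-m/\gamma)\,d_q(f)^2$ for all $f$ and all $n\ge m$.*

*Proof.* Let $\mathcal L^\perp$ be the orthocomplement of $\mathcal L(\mathcal C)$ in $L^2(q)$. It suffices to consider $g\in\mathcal L^\perp$. Define the self-adjoint operator $A$ on $\mathcal L^\perp$ by $G_m^q(h)=m\langle h,Ah\rangle$, so that $A\succeq\gamma I$. Put
$$
h=A^{-1}g,\qquad F=S_mh-\mathbb E[S_mh\mid M_m].
$$
Then $\mathbb EF^2=m\langle g,A^{-1}g\rangle\le m\|g\|^2/\gamma$. We also have $\mathbb E[F\,S_mu]=m\langle g,u\rangle$ for all $u$. For $u\in\mathcal L^\perp$ this is the definition of $A$, and for $u\in\mathcal L(\mathcal C)$ both sides vanish. So the first-order part of $F$ is $S_mg$.

Let $U$ be $n/m$ times the average of $F$ over all $m$-subsets of the sample. Its first-order part is $S_ng$. By (1), $\mathbb E(U-S_ng)^2\le\mathbb EF^2$.

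Each term of $U$ has conditional mean zero given the tables of its subset and all the other observations. These determine $M_n$, so $\mathbb E[U\mid M_n]=0$. Therefore
$$
n\|g\|^2-G_n^q(g)=\mathbb E\big(\mathbb E[S_ng-U\mid M_n]^2\big)\le m\|g\|^2/\gamma .\qquad∎
$$

## B Proofs in Section 4

### B.1 Proof of Theorem 1

Write $\tau=\tau(\mathcal C)$ and $\mathcal C=(C_1,\dots,C_c)$. In Lemmas 7 and 8, all observations are drawn from $\mu$. The symbol $\approx$ means that the total variation distance between two laws tends to zero as $l/\tau\to\infty$, uniformly over models with given $|V|$ and $c$. Recall that $\tau\ge1$.

**Lemma 7.** *Let $x\sim\mu$. Given $x$, let $y^1,\dots,y^c$ be independent, with $y^i$ uniform among points that agree with $x$ on $C_i$. Let the tables $M_r$ be independent of these points. Then*

*(a) $\big(x,\ M_l+\sum_{i}e(y^i)\big)\approx\big(x,\ M_{l+c-1}+e(x)\big)$;*

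*(b) $\big(y^i,\ M_l+\sum_{h<i}e(y^h)\big)\approx\big(y^i,\ M_{l+i-1}\big)$ for each $i$.*

*Proof.* (a) Let $P_r$ be the law of $(X^1,M_r)$, which is also the law of $(x,M_{r-1}+e(x))$. For $r\ge c$, let $Q_r$ be the law of $(x,M_{r-c}+\sum_ie(y^i))$. Write $M^C$ for the table of clique $C$, and define the measure
$$
\nu_r(x,M)=\mu(x)\Pr(M_r=M)\prod_C\frac{k_CM^C(x_C)}r .
$$
Expand each count $M^C(x_C)$ as a sum over observations. Each term assigns an observation to each clique, and so induces a partition $\pi$ of $\mathcal C$. With $(r)_i$ denoting a falling factorial, the total mass is
$$
|\nu_r|=\sum_\pi\frac{(r)_{|\pi|}}{r^c}\prod_{\mathcal A\in\pi}\operatorname{ex}(\mathcal A)
\le\sum_\pi(\tau/r)^{c-|\pi|}\le(1+\tau/r)^{c^2}.\tag{3}
$$
The last inequality holds because $\pi$ is determined by a forest on $\mathcal C$ with $c-|\pi|$ edges. Keeping only the terms with distinct observations gives
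$$
\nu_r\ge\frac{(r)_c}{r^c}\,Q_r .\tag{4}
$$

Let $H$ denote entropy and $I$ mutual information. We use the random walk identity $I(X^1;M_r)=H(M_r)-H(M_{r-1})$ of Kaimanovich and Vershik (1983). It holds because $H(M_r\mid X^1)=H(M_{r-1})$. Given $M_r^C$, the law of $X^1_C$ is $M_r^C/r$. So the same identity gives
$$
\mathbb E\log\frac{k_CM_r^C(X_C^1)}r=H(M_r^C)-H(M_{r-1}^C).
$$
The Kullback–Leibler divergence $D_r$ of $P_r$ from $\nu_r/|\nu_r|$ is therefore
$$
D_r=H(M_r)-H(M_{r-1})-\sum_C\{H(M_r^C)-H(M_{r-1}^C)\}+\log|\nu_r| .
$$
Put $n=l+c$ and sum over $r\le n$. The entropies telescope, and $H(M_n)\le\sum_CH(M_n^C)$. By (3) and $\log(1+t)\le\sqrt t$,
$$
\sum_{r=1}^nD_r\le2c^2\sqrt{\tau n}.
$$
Every $D_r$ is nonnegative. Hence some $r\in(n/2,n]$ has $D_r\le4c^2\sqrt{\tau/n}$.

For this $r$, Pinsker's inequality gives $P_r\approx\nu_r/|\nu_r|$, and (3) and (4) give $\nu_r/|\nu_r|\approx Q_r$. Adding $n-r$ independent observations to both arrays cannot increase the distance. So $P_n\approx Q_n$, which is (a).

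(b) Condition on $y^i$. Let $\kappa$ be the density of $(y^1,\dots,y^{i-1})$ relative to $\mu^{i-1}$. For $J\subseteq\{1,\dots,i-1\}$, its marginal density satisfies
$$
\kappa_J\le\frac{\prod_{h\in J}k_{C_h}}{k_{(\bigcup_{h\in J}C_h)\setminus C_i}}
=\operatorname{ex}\big(C_i,(C_h)_{h\in J}\big)\le\tau^{|J|}.
$$
The component of $\kappa$ indexed by $J$ is a projection of $\kappa_J$, and $\kappa_J$ has mean one. That component therefore has squared norm at most $\tau^{|J|}$.

Shuffle these $i-1$ points together with $l$ independent observations. The resulting density is the average of $\kappa$ over ordered choices of distinct positions. Components on different sets of positions are orthogonal. So the $L^2$ distance of this density from one is at most
$$
\sum_{J\ne\emptyset}\tau^{|J|/2}\binom{l+i-1}{|J|}^{-1/2}.
$$
This tends to zero. Passing to tables proves (b). ∎

**Lemma 8.** *There are $\gamma\ge1/K$ and an integer $m$ with $4\le m\le K\tau$ such that $G_m^\mu(f)\ge\gamma m\,d_\mu(f)^2$ for every $f$.*

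*Proof.* **Reduction to one function.** The matrix of the quadratic form $G_m^\mu$ is invariant under relabeling the states of each variable. Its $(x,y)$ entry therefore depends only on $\{v:x_v=y_v\}$. So the form is a linear combination of the forms
$$
\|\mathbb E_\mu[f\mid x_S]\|^2=\sum_{W\subseteq S}\|f_W\|^2 .
$$
Consequently $G_m^\mu(f)=\sum_W\gamma_W\|f_W\|^2$ for some numbers $\gamma_W\ge0$. It suffices to prove $G:=G_m^\mu(g)\ge\gamma m$ for $g=\chi_W$, with $W$ excluded.

Take $m=4l$, where $l\ge2^{|V|}c$ and $l/\tau$ will be a large constant.

**Increments.** Put $F=\mathbb E[S_mg\mid M_m]-S_mg$, so that $\mathbb EF^2=G$. Its Doob martingale has the form
$$
F_r=\mathbb E[F\mid X^1,\dots,X^r]=\Phi(M_r)-S_rg .
$$
A single function $\Phi$ serves for all $r$, since the tables determine $r$. Set $\Phi=0$ on all other arrays, and define
$$
\epsilon(M,x)=\Phi(M+e(x))-\Phi(M)-g(x).
$$
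Then $F_r-F_{r-1}=\epsilon(M_{r-1},X^r)$.

By symmetry of $F$, integrating $X^1$ out of $F_{r+1}-F_r$ gives a copy of $F_r-F_{r-1}$. The second moments of the increments are thus nondecreasing, and they sum to $G$. Hence
$$
\mathbb E\,\epsilon(M_{r-1},X^r)^2\le2G/m\qquad(r\le m/2).\tag{5}
$$
Call a random pair of an array and a point *typical* if it is $\approx(M_{r-1},X^r)$ for some $r\le m/2$.

**Two paths with the same ends.** Let $\Xi=(x',x'')$ be two independent uniform points. For $a\in\{0,1\}^W$, let $x^a$ agree with $x''$ where $a_v=1$, and with $x'$ elsewhere. Each $x^a$ is uniform. Call $a$ even or odd according to the parity of $|a|=\sum_va_v$. For each clique $C$, choose $v(C)\in W\setminus C$.

Given $\Xi$, draw independent points $y^{a,C}$ for all even $a$ and all $C$. Here $y^{a,C}$ is uniform subject to agreeing with $x^a$ on $C$. For odd $a$, put $y^{a,C}=y^{a'\!,C}$, where $a'$ is $a$ with coordinate $v(C)$ flipped.

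For each $C$, this flip is a bijection from odd to even indices, and it preserves $x_C^a$. So the odd family is also conditionally independent, with each $y^{a,C}$ uniform subject to agreeing with $x^a$ on $C$. Moreover,
$$
\sum_{a\text{ even}}e(x^a)=\sum_{a\text{ odd}}e(x^a).
$$

Start from an independent copy of $M_l$. For each even $a$ in turn, perform one round: add the arrays $e(y^{a,C})$ one at a time, then subtract $e(x^a)$. This defines a path of arrays. Define a second path from the same start, using the odd indices. The two paths end at the same array.

To each step, attach the pair consisting of the smaller of its two arrays and the point added or subtracted. We claim that all these pairs are typical. Suppose that at the start of a round, the joint law of $\Xi$ and the array is $\approx$ that of $\Xi$ and an independent $M_r$, with $r\ge l$.

- Lemma 7(b) shows that the additions in this round are typical.
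- The added points depend on $\Xi$ only through $x^a$. So by Lemma 7(a), the joint law of $\Xi$ and the array after the subtraction is $\approx$ that of $\Xi$ and an independent $M_{r+c-1}$.

The second point shows that the subtraction is typical, and it also continues the induction. All sample sizes stay at most $l+2^{|W|}c\le m/2$. This proves the claim.

**Conclusion.** The two paths have $L=2^{|W|}(c+1)$ steps in total. Sum the increments of $\Phi$ along each path and subtract. The terms $g(y^{a,C})$ cancel. Therefore
$$
\Delta:=\sum_a(-1)^{|a|}g(x^a)=\prod_{v\in W}\{\chi_v(x'_v)-\chi_v(x''_v)\}
$$
is a signed sum of $L$ values of $\epsilon$ at typical pairs.

The variable $\Delta$ is an integer. It is nonzero with probability at least $2^{-|W|}$, because $\chi_v$ takes no value with probability above $1/2$. On that event, one of the $L$ values has $|\epsilon|\ge1/L$. Let $\zeta$ bound the total variation errors of the typical pairs. By (5) and Chebyshev's inequality,
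$$
2^{-|W|}\le L\,(\zeta+2L^2G/m).
$$
Choose $l/\tau$ large enough that $L\zeta\le2^{-|W|-1}$ for every excluded $W$. Then $G/m\ge2^{-|W|}/(4L^3)$. ∎

*Proof of Theorem 1.* Take $m$ and $\gamma$ from Lemma 8, and put $m'=\lceil2m/b\rceil$. By Chebyshev's inequality, a $\operatorname{Bin}(m',b)$ variable is at least $m$ with probability at least $1/2$. Since $b\mu\le p\le\mu/b$, Lemma 5 gives
$$
G_{m'}^p(f)\ge\tfrac12\gamma m\,d_\mu(f)^2\ge\tfrac12\gamma mb\,d_p(f)^2\ge\tfrac16\gamma b^2m'\,d_p(f)^2 .
$$
Lemma 6 now gives
$$
G_n^p(f)\ge(n-Kb^{-3}\tau)\,d_p(f)^2 .\tag{6}
$$
After enlarging $K$, this also holds for $n<m'$, where the right side is nonpositive. Together with (2), it proves the inequality in the theorem.

For the equality, write $f=\psi(p)+\varphi+g$ with $g\in\mathcal T^\perp$. Then
$$
n\{\hat\psi_n-\psi(p)\}=S_n\varphi+\mathbb E[S_ng\mid M_n].
$$
The two terms are orthogonal, because $S_n\varphi$ is a function of $M_n$. ∎

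### B.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2(b).* Let $d$ be the $L^2(p_0)$ distance from $f$ to $\mathcal L(\mathcal C_j)$, and let $p\in\mathscr N_\delta$. The tables of $\mathcal C_j$ determine those of $\mathcal C$, so replacing $\mathcal C$ by $\mathcal C_j$ cannot increase $G_n^p$. Lemma 5 and (6), applied to $\mathcal C_j$, give
$$
G_n^p(f)\ge\{n(1-\delta)-Kb^{-3}\tau_j\}\,d^2 .
$$
Also $\operatorname{Var}_pf\le\mathbb E_p\{f-\psi(p_0)\}^2\le(1-\delta)\operatorname{Var}_{p_0}f+4\delta$, and $d\le1$. Now apply (2). ∎

For part (a), each member of $\mathcal C_j$ is the union of a group of original cliques. Call these groups *blocks*. They partition $\mathcal C$. Given positive weights $a_C$, write $a_Q=\prod_{C\in Q}a_C$. The next proof uses the standard argument about tight sets of a submodular function (see Narayanan, 1991).

**Lemma 9.** *The sequence $\tau_i$ is nonincreasing. If $j\ge1$, each block $B$ has positive weights such that $a_Q\le k_{\cup Q}/\tau_{j-1}$ for all nonempty $Q\subseteq B$, with equality for $Q=B$.*

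*Proof.* If a list $\mathcal A$ is split into $\mathcal A^1,\dots,\mathcal A^s$, then
$$
\operatorname{ex}(\mathcal A)=\operatorname{ex}(\cup\mathcal A^1,\dots,\cup\mathcal A^s)\prod_h\operatorname{ex}(\mathcal A^h).\tag{7}
$$
Suppose $\mathcal A'\subseteq\mathcal C_{i+1}$ contains the new member $\cup\mathcal A_i$. Expanding that member and using (7) gives
$$
\operatorname{ex}(\mathcal A')\,\tau_i^{|\mathcal A_i|-1}\le\tau_i^{|\mathcal A'|+|\mathcal A_i|-2}.
$$
Every other sublist of $\mathcal C_{i+1}$ is a sublist of $\mathcal C_i$. Hence $\tau_{i+1}\le\tau_i$.

Call $Q$ *tight* if its inequality is an equality. Start with small weights, and increase them one at a time until every clique of $B$ lies in a tight set. We have
$$
k_{\cup(Q\cup Q')}\,k_{\cup(Q\cap Q')}\le k_{\cup Q}\,k_{\cup Q'},
$$
so the union of two intersecting tight sets is tight. The maximal tight sets therefore partition $B$.

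Suppose there is more than one part. Consider the first merge, at a stage $i<j$, that joins cliques from different parts $Q_1,\dots,Q_s$, with $s\ge2$. Split $\mathcal A_i$ into $\mathcal A^1,\dots,\mathcal A^s$ according to these parts. By (7) and the choice of $\mathcal A_i$,
$$
\operatorname{ex}(\cup Q_1,\dots,\cup Q_s)\ge\operatorname{ex}(\cup\mathcal A^1,\dots,\cup\mathcal A^s)\ge\tau_i^{s-1}\ge\tau_{j-1}^{s-1}.
$$
For $Q=Q_1\cup\dots\cup Q_s$, it follows that
$$
a_Q=\prod_h\frac{k_{\cup Q_h}}{\tau_{j-1}}\ge\frac{k_{\cup Q}}{\tau_{j-1}}.
$$
So $Q$ is tight, contradicting maximality. ∎

For the rest of this subsection, norms are taken in $L^2(p_0)$, and $\varphi$ is the efficient influence function in $\mathscr P(\mathcal C_j)$. Put $\sigma=\|\varphi\|\le1$.

**Lemma 10.** *For every $\varepsilon>0$ there is a function $s=\sum_Bs_B(x_{\cup B})$ with $\|s-\varphi\|\le\varepsilon$ and $|s_B|\le L$. The constant $L\ge1$ depends only on $\varepsilon$, $b$ and $c$.*

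*Proof.* Decompose $\varphi$ under $\mu$, and assign each component to one block whose union contains its variables. This gives $\varphi=\sum_B\varphi_B$ with $\sum_B\|\varphi_B\|^2\le b^{-2}$.

Fix an integer $r\ge2$. Among the levels $\lambda=r^{2^i}$, $0\le i<r$, one satisfies
$$
\sum_B\mathbb E_{p_0}\big[\varphi_B^2\,\mathbb I(\lambda<|\varphi_B|\le\lambda^2)\big]\le b^{-2}/r .
$$
Put $s_B=\varphi_B\,\mathbb I(|\varphi_B|\le\lambda)$ and $f_0=f-\psi(p_0)$. The event that some $|\varphi_B|>\lambda^2$ has probability at most $b^{-2}\lambda^{-4}$. On it, $|f_0-s|\le2+c\lambda$. Splitting according to this event gives
$$
\|f_0-s\|\le\|f_0-\varphi\|+O(r^{-1/2}),
$$
with a constant depending only on $b$ and $c$. Since $f_0-\varphi$ is orthogonal to $\mathcal L(\mathcal C_j)$,
$$
\|s-\varphi\|^2=\|f_0-s\|^2-\|f_0-\varphi\|^2=O(r^{-1/2}).
$$
Take $r$ large. ∎

*Proof of Theorem 2(a).* The construction hides structure in rarely repeated values, an idea also used by Robins and Ritov (1997) and Shah and Peters (2020).

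**Step 1: reductions.** The sample mean shows that $R_n(\delta)\le1$. It suffices to work along subsequences. We may thus assume that the sequence of merges is fixed, and that $R_n(\delta)$, each efficiency bound, and each $\tau_i/n$ converge, the last in $[0,\infty]$.

The bound $\sigma_{p_0}^2(\mathcal C_j)$ is nondecreasing in $j$. So we may increase $j$ until $\tau_j=O(n)$, while keeping $n/\tau_{j-1}\to0$. Choose $N$ with $n\ll N\ll\tau_{j-1}$. Then $N\ge\tau_j$ eventually.

For each block with $|B|\ge2$, multiply the weights in Lemma 9 by $(\tau_{j-1}/N)^{1/|B|}$. The quantities $m_Q=Na_Q/k_{\cup Q}$ then satisfy
$$
m_B=1,\qquad m_Q\le(N/\tau_{j-1})^{1/c}\to0\quad(\emptyset\ne Q\subsetneq B).\tag{8}
$$
Such a block was formed by a merge at some stage $i<j$. Hence $k_{\cup B}\ge\tau_i\ge N$ eventually.

**Step 2: random members of the model.** Fix $\varepsilon$, and take $s$ and $L$ from Lemma 10. Fix $\eta>0$ with $(1+2\eta)^c<1+\delta/2$. For $0\le t\le t_0=\eta/(2L)$, put $w_B=\eta+ts_B$. Then $\eta/2\le w_B\le3\eta/2<1$.

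A *site* is a pair $(B,z)$, where $|B|\ge2$ and $z$ is a value of $x_{\cup B}$. Let the variables $\xi_{B,z}$ be independent Bernoulli with means $N/k_{\cup B}$. For $C\in B$, define
$$
\phi_C(x_C)=
\begin{cases}
1+w_B(x_C),&|B|=1,\\[2pt]
1+a_C\sum_{z:\,z_C=x_C}w_B(z)^{1/|B|}\,\xi_{B,z},&|B|\ge2 .
\end{cases}
$$
Put
$$
u=\prod_C\phi_C,\qquad Z=\mathbb E_{p_0}u,\qquad p=p_{\xi,t}=p_0u/Z .
$$
Then $p\in\mathscr P(\mathcal C)$, $u\ge1$, $Z\ge1$ and $p\ge p_0/Z$. Below, $\mathbf E$ and $\mathbf{Var}$ refer to $\xi$, and a dot denotes $\partial/\partial t$. All estimates are uniform in $t\in[0,t_0]$.

**Step 3: two moment estimates.** Let $\bar u=\mathbf Eu$. We claim that
$$
\bar u=\prod_B(1+w_B)+o(1),\qquad\mathbf{Var}\,Z=O(1/N).\tag{9}
$$
The first estimate holds uniformly in $x$, and also after differentiation in $t$.

Expand the random factors of $u$. In each term, every clique of a block with $|B|\ge2$ selects either the constant $1$ or a site. Group together the cliques that select the same site. This gives a *pattern* of disjoint groups $Q$, each inside one block. There are at most $K$ patterns. The coefficient of a term is positive and at most $2^c\prod_Qa_Q$. Its logarithmic derivative in $t$ is at most $2cL/\eta$ in absolute value.

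For fixed $x$, a group $Q\subseteq B$ has $k_{\cup B}/k_{\cup Q}$ possible sites. A pattern therefore contributes at most $2^c\prod_Qm_Q$ to $\bar u(x)$. The patterns whose groups are all whole blocks sum exactly to $\prod_B(1+w_B)$. By (8), the other patterns and their derivatives are $o(1)$. This proves the first estimate.

For the variance, take one term of $u(x)$ and one of $u(x')$. Their covariance vanishes unless they share a site. Otherwise it lies between zero and the expectation of their product. At the cost of a factor $b^{-2}$, we may average $x$ and $x'$ under $\mu$.

Fix the two patterns, and the pairs of groups $(Q_h,Q_h')$, $1\le h\le r$, that share sites. Here $r\ge1$. Let $S$ be the set of variables in the cliques of $Q_1,\dots,Q_r$. Bound the contribution in three steps.

1. Summing over each unshared site gives a factor $m_Q\le1$.
2. For fixed shared sites, $x$ agrees with them on the required variables with probability at most $1/k_S$.
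3. Summing over the shared sites that agree with $x'$, with weights $a_{Q_h'}$ and their occupation probabilities, gives $\prod_hm_{Q_h'}\le1$.

The contribution is thus at most $4^c\prod_ha_{Q_h}/k_S$. Combine those $Q_h$ that lie in the same block, obtaining groups $P_1,\dots,P_i$ in distinct blocks. By (8) and the monotonicity of $\operatorname{ex}$,
$$
\frac{\prod_ha_{Q_h}}{k_S}\le\frac{\operatorname{ex}(\cup P_1,\dots,\cup P_i)}{N^i}\le\frac{\tau_j^{\,i-1}}{N^i}\le\frac1N .
$$
This proves (9).

By (9) and Chebyshev's inequality, $Z\le1+\delta$ except with probability $O(1/N)=o(1/n)$. Whenever $Z\le1+\delta$, we have $p\in\mathscr N_\delta$.

Next put $\bar\psi(t)=\mathbb E_{p_0}[f\bar u]/\mathbb E_{p_0}\bar u$. Then $\psi(p)-\bar\psi=\mathbb E_{p_0}[(f-\bar\psi)u]/Z$, and the numerator has mean zero over $\xi$. All covariances of $u(x)$ and $u(x')$ are nonnegative, so
$$
\mathbf E\{\psi(p)-\bar\psi\}^2\le4\,\mathbf{Var}\,Z=o(1/n).\tag{10}
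$$

**Step 4: the influence function of an arbitrary estimator.** Take an estimator $T$ that attains $R_n(\delta)$ up to $o(1)$. By truncation and averaging, we may assume that $T$ is nonrandomized and symmetric, with $|T|\le1$. Step 3 gives
$$
n\,\mathbf E\,\mathbb E_p\{T-\psi(p)\}^2\le R_n(\delta)+o(1).\tag{11}
$$
Define $\iota_p(x)=n(\mathbb E_p[T\mid X^1=x]-\mathbb E_pT)$. The first-order part of $T$ is $S_n\iota_p/n$. Hence $\mathbb E_p\iota_p=0$ and $\mathbb E_p\iota_p^2\le n\operatorname{Var}_pT$.

Let $T'$ be the average of $T$ over all $n$-subsets of $2n$ observations, and put
$$
D_x=2n\{T'(x,X^2,\dots,X^{2n})-T'(X^1,\dots,X^{2n})\},\qquad J_p(x)=\mathbb E_pD_x^2 .
$$
Then $\mathbb E_pD_x=\iota_p(x)$. Let $v_i'$ be the variance of the order $i$ part of $T'$. By (1) and $i2^{-i}\le1/2$,
$$
\sum_xp(x)J_p(x)=4n\sum_iiv_i'\le2n\operatorname{Var}_pT .\tag{12}
$$
Suppose $p$ and $p^*$ are within total variation distance $\nu$. Samples of size $2n$ can then be coupled so that they differ with probability at most $2n\nu$. The Cauchy–Schwarz inequality gives
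$$
|\iota_{p^*}(x)-\iota_p(x)|\le\sqrt{2n\nu}\,\Big(\sqrt{J_{p^*}(x)}+\sqrt{J_p(x)}\Big).\tag{13}
$$

**Step 5: the estimator cannot locate the spikes.** Let $\Theta(t)=\mathbf E\,\mathbb E_pT$. Since $\mathbb E_p\iota_p=0$,
$$
\dot\Theta=\mathbf E\sum_xp_0(x)\,\dot u(x)\,\iota_p(x)/Z .\tag{14}
$$
We show that replacing $\dot u$ by its mean $\dot{\bar u}$ changes this expression by $o(1)$.

Write $u(x)=\sum_\alpha h_\alpha(x)\xi^\alpha$, where $\alpha$ ranges over sets of sites and $\xi^\alpha$ is the product of their Bernoulli variables. By Step 3, $h_\alpha\ge0$ and $|\dot h_\alpha|\le(2cL/\eta)h_\alpha$. For a given $\alpha$, let a star mean that all variables in $\alpha$ are set to one. By independence, every function $Y$ of $\xi$ satisfies
$$
\mathbf E[\xi^\alpha Y]=\mathbf E\xi^\alpha\cdot\mathbf EY^*.\tag{15}
$$

We have $Z^*\ge Z$ and $p^*\ge(Z/Z^*)p$. So (13) applies with $\nu=1-Z/Z^*\le\min(1,Z^*-Z)$. Also $1/Z-1/Z^*=\nu/Z$ and $\iota_p^2\le J_p$. Suppressing $x$ and $p$, we obtain
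$$
\Big|\frac{\iota^*}{Z^*}-\frac\iota Z\Big|\le3\sqrt{n(Z^*-Z)}\,\Big(\sqrt{J^*/Z^*}+\sqrt{J/Z}\Big).\tag{16}
$$
For functions of $(x,\alpha,\xi)$, define the positive linear functional
$$
\Lambda[Y]=\sum_xp_0(x)\sum_\alpha h_\alpha(x)\,\mathbf E\xi^\alpha\cdot\mathbf EY .
$$
By (15) and $p_0/Z\le p$,
$$
\Lambda[Z^*-Z]=\mathbf{Var}\,Z,\qquad
\Lambda[J^*/Z^*]=\mathbf E\,\mathbb E_pJ_p,\qquad
\Lambda[J/Z]\le\|\bar u\|_\infty\,\mathbf E\,\mathbb E_pJ_p .
$$
By (9), (11) and (12), the first quantity is $O(1/N)$ and the other two are $O(1)$.

By (15), replacing $\dot u$ by $\dot{\bar u}$ in (14) causes an error of at most $(2cL/\eta)\,\Lambda\big[\,|\iota^*/Z^*-\iota/Z|\,\big]$. By (16) and the Cauchy–Schwarz inequality, this is $O(\sqrt{n/N})=o(1)$. A final application of that inequality, with $p_0/Z^2\le p$ and (11), gives
$$
|\dot\Theta|\le\|\dot{\bar u}\|\,\big(\mathbf E\,\mathbb E_p\iota_p^2\big)^{1/2}+o(1)\le\|\dot{\bar u}\|\sqrt{R_n(\delta)}+o(1).\tag{17}
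$$

**Step 6: conclusion.** By (10) and (11), $\Theta-\bar\psi=O(n^{-1/2})$ on the fixed interval $[0,t_0]$. The mean value theorem gives a point $t$ where $\dot\Theta=\dot{\bar\psi}+o(1)$.

By (9), $\bar u=1+O(\eta)+o(1)$ and $\dot{\bar u}=s+O(L\eta)+o(1)$ uniformly in $x$, with constants depending only on $c$. Therefore
$$
\dot{\bar\psi}=\frac{\mathbb E_{p_0}[(f-\bar\psi)\dot{\bar u}]}{\mathbb E_{p_0}\bar u}=\operatorname{Cov}_{p_0}(f,s)+O(L\eta)+o(1).
$$
Lemma 10 gives $\operatorname{Cov}_{p_0}(f,s)\ge\sigma^2-\varepsilon$ and $\|s\|\le\sigma+\varepsilon$. Substituting in (17),
$$
\sigma^2-\varepsilon-KL\eta\le(\sigma+\varepsilon+KL\eta)\sqrt{R_n(\delta)}+o(1).
$$
Let $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. This gives $\lim R_n(\delta)\ge\lim\sigma^2$. ∎

*Proof of Corollary 3.* The first claim is Theorem 2 with $j=0$. For the second, the set $W=\cup\mathcal A_0$ is excluded, because no clique contains another. Take $f=\chi_W$, which lies in $\mathcal L(\mathcal C_1)$. Then
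$$
\sigma_{p_0}^2(\mathcal C_1)-\sigma_{p_0}^2(\mathcal C)=d_{p_0}(f)^2\ge b\,d_\mu(f)^2\ge b(2/3)^{|V|}.
$$
Apply Theorem 2(a) with $j=1$. ∎

## C Proofs in Section 5

*Proof of Theorem 4.* The density $p$ is bounded above and away from zero. Let $\mathcal L$ be the space of sums of square integrable clique functions. It is closed, since under Lebesgue measure it is the orthogonal sum of the spaces $H_W$ for the sets $W$ that lie in a clique.

The tangent space is the mean-zero part of $\mathcal L$. Indeed, exponential tilts by smooth clique functions give a dense set of its elements as scores. Conversely, let $v$ and $w$ be nonadjacent. Their independence given the remaining variables makes every score a sum of a function free of $x_v$ and a function free of $x_w$ (Phung and Shpitser, 2026, Lemma 1). This eliminates every component with $W\supseteq\{v,w\}$. So if $t$ is the $L^2(p)$ projection of $f$ onto $\mathcal L$, the efficient influence function is $t-\psi(p)$.

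Let $q$ be the law of a binned observation. Let $q'$ be proportional to $\prod_C\bar\phi_C$, where bars denote cell averages. Then $q'$ belongs to the discrete model, and it is $b$-bounded for a fixed $b$. On each cell, $\phi_C-\bar\phi_C$ has mean zero and size $O(k^{-\beta})$. Expanding the product gives
$$
q/q'=1+O(k^{-2\beta})=1+o(n^{-1/2})
$$
uniformly. The total variation distance between $q^n$ and $(q')^n$ therefore tends to zero.

Let $t_k$ be the $L^2(q')$ projection of $f_k$ onto the sums of binned clique functions. By Theorem 1,
$$
\hat\psi_n(f_k)=\tfrac1nS_nt_k+o_P(n^{-1/2})
$$
under $q'$, and hence under $q$. The estimator thus equals $\frac1nS_n(f-f_k+t_k)+o_P(n^{-1/2})$. Since $\mathbb E_{q'}(t_k-f_k)=0$, we have
$$
\mathbb E_p(f-f_k+t_k)=\psi(p)+o(n^{-1/2}).
$$

It remains to show that $f-f_k+t_k\to t$ in $L^2(p)$. The cell averages $f_k$ and $\bar t$ converge to $f$ and $t$, and $\bar t$ is a sum of binned clique functions. Viewed as a piecewise constant density, $q'$ converges uniformly to $p$. The minimizing property of $t_k$ therefore gives $\|f-t_k\|\le\|f-t\|+o(1)$, with norms in $L^2(p)$. Since $t_k\in\mathcal L$,
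$$
\|t_k-t\|^2=\|f-t_k\|^2-\|f-t\|^2\to0 .
$$
The estimator is thus asymptotically linear with influence function $t-\psi(p)$. Asymptotic linearity with the efficient influence function implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23). ∎
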